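# Inadmissibility of Two-Sided $R^2$ Intervals and Non-Minimaxity of $R^2$ Estimators under a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference on the squared multiple correlation coefficient is usually based on the $R^2$ statistic alone. We show that, for a Gaussian population, this reduction loses information for every dimension $p\ge2$ and every sample size $n\ge p+2$. Every interval whose endpoints are continuous increasing functions of $R^2$, subject to a mild two-sidedness condition, is inadmissible: at every parameter value, another interval has at least the same coverage and a strictly smaller expected length. Moreover, no function of $R^2$ is a minimax estimator under squared error. Both improvements use just one further statistic, the $R^2$ of any fixed nonempty proper subset of the predictors. The proofs establish existence and do not quantify the gains.

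**Key words and phrases:** Admissibility, confidence interval, invariance, minimax estimation, multiple correlation coefficient.

## 1. Introduction

The squared multiple correlation coefficient $\rho^2$ is the fraction of the variance of a response $y$ that is explained by its best linear predictor from $\mathbf x=(x_1,\dots,x_p)'$. Its sample version is the $R^2$ statistic.

Under Gaussian populations, the distribution found by Fisher (1928) gives exact confidence intervals, and Olkin and Pratt (1958) obtain an unbiased function of $R^2$. Muirhead (1985) and Marchand (2001) study improved estimators, again among functions of $R^2$. For $p$ proportional to $n$, central limit theorems and intervals are given by Zheng et al. (2014) and Guo and Cheng (2022). Li and Hong (2024) unify these results under a general independent components model. All of these works address how $R^2$ should be corrected and calibrated. They leave open whether some calibration of $R^2$ is the best one can do.

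The usual justification for using $R^2$ is invariance. It is the maximal invariant of the Gaussian sufficient statistic under separate affine transformations of $y$ and $\mathbf x$. For $p\ge2$, however, this group is not amenable, so the Hunt–Stein theorem does not apply. For testing $\rho=0$, the evidence nevertheless favors $R^2$. Giri and Kiefer (1964) prove that the $R^2$ test is minimax in the first nontrivial case; see also Shalaevskii (1969). Kiefer and Schwartz (1965) prove that it is admissible, under a mild restriction on $n$.

The main contribution of this paper is that the answer for estimation is negative, for all Gaussian samples with $p\ge2$ and $n\ge p+2$. Every continuous, increasing, two-sided interval based on $R^2$, in the sense of Assumption 2 below, can be strictly shortened at all parameter values without loss of coverage. In addition, no function of $R^2$ is minimax under squared error.

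The closest earlier results concern scale parameters. James and Stein (1961) use the triangular group to improve on the best fully equivariant covariance estimator. Stein (1964), Cohen (1972), Shorrock (1990), and Goutis and Casella (1991) improve on the standard estimator and intervals for a normal variance. In those problems the group is transitive, and an equivariant procedure is specified by one or two constants. Here, the invariant procedures form an infinite-dimensional class, which includes the Bayes procedures computed from Fisher's distribution. Our reduction to integral equations for a prior follows Giri, Kiefer and Stein (1963) and Giri and Kiefer (1964). The new step is to prove that the equations arising in estimation have no solution.

Section 2 introduces the model and states the result for intervals. Section 3 treats point estimation. All proofs are in the Supplementary Material that follows.

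## 2. Main Results

### 2.1. Two nested $R^2$ statistics

**Assumption 1.** *We observe $n$ independent copies of a Gaussian vector $(y,x_1,\dots,x_p)'$, with unknown mean and unknown positive definite covariance matrix. Here $p\ge2$ and $n\ge p+2$. An integer $q$ with $1\le q<p$ is fixed.*

Let $\rho_q^2$ and $R_q^2$ be the population and sample squared multiple correlations of $y$ with $x_1,\dots,x_q$. Put
$$
\omega=\frac{R_q^2}{R^2},\qquad b_2=\frac{\rho^2-\rho_q^2}{1-\rho_q^2},\qquad b_1=\rho^2-b_2 .
$$
For a nonnegative pair, write $|b|=b_1+b_2$, so that $|b|=\rho^2$. Let
$$
\mathcal B=\{b\in[0,1]^2:|b|\le1\},\qquad \mathcal B_\theta=\{b\in\mathcal B:|b|=\theta\}.
$$
The parameter $b$ ranges over $\mathcal B\setminus\mathcal B_1$. We use the constants
$$
\alpha=\frac{n-1}2,\quad c_1=\frac q2,\quad c_2=\frac{p-q}2,\quad c=\frac p2,\quad \beta=\alpha-c_1,\quad \gamma=\alpha-c .
$$
Thus $\alpha>1$, $\gamma>0$, and $\beta=\gamma+c_2$. With $T\sim\mathrm{Gamma}(\alpha,1)$, define
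$$
K(a,b)=\mathbb E\left\{e^{Ta_1b_2}\,{}_1F_1(\alpha;c_1;Ta_1b_1)\,{}_1F_1(\beta;c_2;Ta_2b_2)\right\}. \tag{2.1}
$$
For nonnegative $a,b$ with $|a||b|<1$, this function is finite, continuous, and at least one. We write $K(r,\omega;b)$ when $a=(r\omega,r(1-\omega))$. Let $w$ be the $\mathrm{Beta}(c,\gamma)$ density, and let $\nu$ be the $\mathrm{Beta}(c_1,c_2)$ law.

**Lemma 1.** *Under Assumption 1, the law of $(R^2,\omega)$ is*
$$
(1-|b|)^\alpha K(r,\omega;b)\,w(r)\,dr\,\nu(d\omega).
$$

This is a two-block form of the density used by Giri and Kiefer (1964).

### 2.2. Inadmissibility of intervals based on $R^2$

Consider an interval $I=[L(R^2),U(R^2)]$ for $\rho^2$, where $L,U:(0,1)\to[0,1]$ and $L\le U$. Put $J_1=\{r:0<L(r)<1\}$ and $J_2=\{r:0<U(r)<1\}$.

**Assumption 2.**

*(i) The functions $L$ and $U$ are continuous and nondecreasing. They are strictly increasing on $J_1$ and $J_2$, respectively, and $L<U$ on $J_1\cup J_2$.*

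*(ii) The zero set of $L$ is $(0,r_0]$ for some $r_0\in(0,1)$, and $0<U(r_0)<L(1-)$.*

**Remark 1.** The lower limit must vanish somewhere if the interval is ever to cover $\rho^2=0$. The inequality $U(r_0)<L(1-)$ expresses two-sidedness: the interval reported at $R^2=r_0$ is disjoint from those reported when $R^2$ is close to one. It excludes one-sided confidence bounds. Assumption 2 holds for Fisher's exact equal-tailed interval at every level, with a limit set to zero when its defining equation has no root. No nominal level is assumed, so approximate intervals are also allowed.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then there are a constant $\delta>0$ and an interval $I^*$, whose endpoints are continuous functions of $(R^2,R_q^2)$, such that for every mean and every covariance matrix,*
$$
\Pr(\rho^2\in I^*)\ge\Pr(\rho^2\in I),\qquad
\mathbb E\,\mathrm{length}(I^*)\le\mathbb E\,\mathrm{length}(I)-\delta(1-\rho^2)^{(n-1)/2}.
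$$

The new interval is not randomized. It evaluates the old endpoints at two slightly different values:
$$
I^*=\left[L\{R^2-\varepsilon h_1(R^2,\omega)\},\ U\{R^2+\varepsilon h_2(R^2,\omega)\}\right]. \tag{2.2}
$$
The choice of the first $q$ predictors needs no prior knowledge. The improvement is strict whether they carry all of the signal, part of it, or none of it.

The proof rests on two rigidity properties of the mixtures $m_\pi(a)=\int K(a,b)\pi(db)$. They concern restrictions to the segments
$$
S_r=\{(z,r-z):0\le z\le r\},
$$
which correspond to fixed values of $R^2$. Measures are nonnegative throughout.

**Proposition 1.** *Let $\pi$ be a finite measure on $\mathcal B$. Suppose that, for every $D>0$, there is an open interval of values $r\in(0,1)$ for which the Taylor series of $m_\pi(z,r-z)$ at $z=0$ has radius of convergence at least $D$. Then $m_\pi$ is a polynomial on $S_r$ whenever $r\max_{b\in\operatorname{supp}\pi}|b|<1$. Its degree is bounded in terms of $(n,p,q)$.*

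**Proposition 2.** *Let $0<\theta<1$, and let $\lambda$ be a finite measure on $\mathcal B_\theta$. If $m_\lambda$ is a polynomial on $S_r$ for two distinct values $r\in(0,1)$, then $\lambda$ is concentrated at $(0,\theta)$.*

If $I$ could not be improved, there would be a mixture $m_\pi$ that agrees, on the boundary of each acceptance region, with a mixture over the corresponding level $\mathcal B_\theta$. Levels near zero force $m_\pi$ to be a polynomial on each segment, by Proposition 1. A two-sided acceptance region has two boundary segments, and Proposition 2 then leads to a contradiction.

## 3. Point Estimation of $\rho^2$

The reduction to $R^2$ also raises the minimax risk.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\Theta$ be $[0,1)$, or any relatively closed subset of $[0,1)$ with at least two points. Then*
$$
\inf_{g}\sup_{\rho^2\in\Theta}\mathbb E\{g(R^2,R_q^2)-\rho^2\}^2
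<\inf_{d}\sup_{\rho^2\in\Theta}\mathbb E\{d(R^2)-\rho^2\}^2. \tag{3.1}
$$
*The infima are over measurable functions, and the suprema are over all Gaussian populations with $\rho^2\in\Theta$.*

Thus no bias correction, truncation, or shrinkage of $R^2$ is minimax. The main difficulty is to show that equality in (3.1) would force a least favorable prior to charge only finitely many values of $\rho^2$, even when $\Theta$ is not compact.

**Remark 2.** For $p=1$, the invariance group is solvable and the usual Hunt–Stein reduction applies. Theorems 1 and 2 are finite-sample statements. They do not assert a first-order gain as $n\to\infty$, and they do not affect the asymptotic validity of existing intervals.

## Supplementary Material

### S1. Proof of Lemma 1 and properties of $K$

After centering, we have $n-1$ independent observations with mean zero. Scale $y$ to have unit variance. A block lower triangular transformation of $\mathbf x$, which preserves $R^2$ and $R_q^2$, gives $\mathbf x=y\mathbf u+\mathbf e$, with $\mathbf e\sim N(0,\mathbf I_p)$ independent of $y$. Let $\tau_1,\tau_2$ be the squared norms of the two blocks of $\mathbf u$. Then $b_i=\tau_i/(1+\tau_1+\tau_2)$.

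Condition on the response vector, whose squared norm is $S\sim\chi^2_{n-1}$. By the distribution theory of Hotelling's statistic, $a_1=R_q^2$ is noncentral $\mathrm{Beta}(c_1,\beta)$ with noncentrality $S\tau_1$.

Next, condition also on the first block of predictors, and project it out. With $a_2=R^2-R_q^2$, the ratio $a_2/(1-a_1)$ is noncentral $\mathrm{Beta}(c_2,\gamma)$ with noncentrality $S(1-a_1)\tau_2$. Given $S$, the density of $(a_1,a_2)$ relative to its null law is therefore
$$
e^{-S\tau_1/2}\,{}_1F_1(\alpha;c_1;S\tau_1a_1/2)\;e^{-S(1-a_1)\tau_2/2}\,{}_1F_1(\beta;c_2;S\tau_2a_2/2).
$$
The null law is $\mathrm{Dirichlet}(c_1,c_2,\gamma)$. Integrating over $S$, with the substitution $T=S(1+\tau_1+\tau_2)/2$, proves the lemma. $\square$

Comparison with Fisher's density, together with the identity $K(ta,b)=K(a,tb)$, gives
$$
\int K(r,\omega;b)\,\nu(d\omega)=\ell(r|b|),\qquad \ell(z)={}_2F_1(\alpha,\alpha;c;z). \tag{S.1}
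$$
On the two axes, (2.1) gives
$$
\begin{aligned}
K((r,0),b)&=(1-rb_2)^{-\alpha}\,{}_2F_1\Big(\alpha,\alpha;c_1;\frac{rb_1}{1-rb_2}\Big),\\
K((0,r),b)&={}_2F_1(\alpha,\beta;c_2;rb_2).
\end{aligned} \tag{S.2}
$$
For positive parameters with $A+B>C$, we have ${}_2F_1(A,B;C;z)\asymp(1-z)^{C-A-B}$ as $z\uparrow1$. Fix $b\in\mathcal B_\theta$ with $\theta>0$, and let $\Delta=1-r\theta\downarrow0$. Then
$$
\ell(r\theta)\asymp K((0,r),(0,\theta))\asymp\Delta^{-\alpha-\gamma},\qquad
K((r,0),b)\asymp\begin{cases}\Delta^{-\alpha-\beta},&b_1>0,\\ \Delta^{-\alpha},&b_1=0.\end{cases} \tag{S.3}
$$

We also need a representation by distributions. For $A,C>0$, choose a positive integer $k>A-C$ and define
$$
\langle V_{A,C},f\rangle=\int\Big\{\prod_{i=0}^{k-1}\frac{v\partial_v+C+i}{C+i}\Big\}f(v)\ \mathrm{Beta}(A,C+k-A)(dv).
$$
Its $j$th moment is $(A)_j/(C)_j$, so $\langle V_{A,C},e^{zv}\rangle={}_1F_1(A;C;z)$.

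Let $\mu_b$ be the image of $V_{\alpha,c_1}\otimes V_{\beta,c_2}$ under $(v_1,v_2)\mapsto(b_2+b_1v_1,\,b_2v_2)$. It is supported in the triangle $\{0\le\xi_2\le\xi_1\le|b|\}$. As a functional, it is bounded by a constant times the $C^N$ norm on that triangle, with the constant and $N$ independent of $b$. For $\mu_\pi=\int\mu_b\,\pi(db)$, integration over $T$ in (2.1) yields
$$
m_\pi(a)=\big\langle\mu_\pi,(1-a_1\xi_1-a_2\xi_2)^{-\alpha}\big\rangle. \tag{S.4}
$$
This formula also provides the analytic continuations used below.

### S2. Proof of Proposition 1

The argument adapts the differentiation proof of the support theorem for the Radon transform; see Strichartz (1982). Fix $D$ and a corresponding open interval of values of $r$. Put
$$
\chi=\frac{\xi_1-\xi_2}{1-r\xi_2},\qquad \zeta=\frac{\xi_2}{1-r\xi_2}.
$$
By (S.4), the coefficient of $z^k$ in $m_\pi(z,r-z)$ is
$$
\frac{(\alpha)_k}{k!}\big\langle\mu_\pi,(1-r\xi_2)^{-\alpha}\chi^k\big\rangle. \tag{S.5}
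$$
The image of $(1-r\xi_2)^{-\alpha}\mu_\pi$ under $\chi$ is a compactly supported distribution. By hypothesis, its Fourier transform has exponential type at most $1/D$. The Paley–Wiener–Schwartz theorem places its support in $[-1/D,1/D]$. Hence, for $j=0$ and all smooth $\psi$ vanishing on $(-\infty,2/D]$,
$$
\big\langle\mu_\pi,(1-r\xi_2)^{-\alpha}\zeta^j\psi(\chi)\big\rangle=0. \tag{S.6}
$$

Differentiation in $r$ replaces $j$ by $j+1$ and $\psi$ by $(\alpha+j)\psi+\chi\psi'$. This last operator maps the stated class of functions onto itself. Thus (S.6) holds for every $j$.

The pair $(\chi,\zeta)$ is a smooth coordinate system near the triangle. Polynomial approximation in $\zeta$ now shows that $\mu_\pi$ vanishes where $\chi>2/D$. Since $\chi\ge\xi_1-\xi_2$ on the triangle and $D$ is arbitrary, $\mu_\pi$ is supported on $\{\xi_1=\xi_2\}$.

A compactly supported distribution of order $N$ annihilates every function whose derivatives of order at most $N$ vanish on its support (Hörmander (1990), Theorem 2.3.3). Therefore (S.5) is zero for $k>N$, for every $r$ in the stated range. $\square$

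### S3. Proof of Proposition 2

We show that $m_\lambda(z,r-z)$ is entire in $z$ for every $r$ between the two given values. To this end, we derive a hyperbolic system for which the two polynomials are boundary data.

**Step 1. A differential equation.** Put
$$
s=1-\theta a_1,\qquad \kappa=1-\theta(a_1+a_2),\qquad X=1-\frac1s,\qquad Y=1-\frac\kappa s,\qquad \Lambda=s^\alpha m_\lambda .
$$
The two given segments correspond to $0<\kappa_1<\kappa_2<1$. In (S.4),
$$
1-a_1\xi_1-a_2\xi_2=\{(\theta-\xi_1)+\kappa\xi_2+s(\xi_1-\xi_2)\}/\theta .
$$
Thus $m_\lambda$ is holomorphic in $s\in\mathbb C\setminus(-\infty,0]$, and jointly analytic in $s$ and $\kappa>0$. Each of its derivatives is bounded by a power of $1/|s|$ as $s\to0$. Here and below, estimates as $s\to0$ are uniform in $\kappa\in[\kappa_1,\kappa_2]$ and on each sector $|\arg s|\le\pi-\epsilon$.

Write $b=\theta(1-t,t)$, and regard $\lambda$ as a measure in $t\in[0,1]$. Kummer's identity ${}_1F_1(\alpha;c_1;z)=e^z\,{}_1F_1(-\beta;c_1;-z)$ gives, for $X,Y<1$,
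$$
\Lambda=\int\mathbb E\left\{{}_1F_1(-\beta;c_1;TX(1-t))\,{}_1F_1(\beta;c_2;TYt)\right\}\lambda(dt). \tag{S.7}
$$
The coefficient of $X^iY^j$ is
$$
\frac{(\alpha)_{i+j}(-\beta)_i(\beta)_j}{(c_1)_i(c_2)_j\,i!\,j!}\,\lambda_{ij},\qquad \lambda_{ij}=\int(1-t)^it^j\lambda(dt).
$$
Let $\vartheta_X=X\partial_X$ and $\vartheta_Y=Y\partial_Y$. The relation $\lambda_{ij}=\lambda_{i+1,j}+\lambda_{i,j+1}$ gives
$$
\begin{aligned}
&(\vartheta_X-\beta)(\vartheta_Y+\beta)(\vartheta_X+\vartheta_Y+\alpha)\Lambda\\
&\qquad=(\vartheta_Y+\beta)(\vartheta_X+c_1)\Lambda_X+(\vartheta_X-\beta)(\vartheta_Y+c_2)\Lambda_Y .
\end{aligned}
$$
This identity persists under analytic continuation. Introduce the commuting operators
$$
D_1=(X-1)\partial_X=-s\partial_s-\kappa\partial_\kappa,\qquad D_2=(Y-1)\partial_Y=\kappa\partial_\kappa .
$$
Since $c_1=\alpha-\beta$ and $c_2=\beta-\gamma$, the equation becomes
$$
(\vartheta_X-\beta)(\vartheta_Y+\beta)(D_1+D_2+\alpha)\Lambda=\alpha(\vartheta_Y+\beta)\Lambda_X-\gamma(\vartheta_X-\beta)\Lambda_Y .
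$$

Let $\Omega=\mathbb C\setminus[\kappa_1,\infty)$, which is star-shaped about zero. For $s\in\Omega\setminus(-\infty,0]$, set
$$
\Psi=(Y/X)^\beta\Lambda=s^\alpha(\kappa-s)^\beta(1-s)^{-\beta}m_\lambda .
$$
Substitution gives
$$
(D_1+D_2+\alpha+2)\Psi_{XY}=\Big(\frac{\alpha+\beta}X-\frac{\beta+\gamma}Y\Big)\Psi_{XY}+\frac{\beta(\alpha-1)}{X^2}\Psi_Y+\frac{\beta(\gamma+1)}{Y^2}\Psi_X .
$$
Put $P=D_1\Psi$, $Q=D_2\Psi$, and $H=D_1D_2\Psi$. Multiplying by $(X-1)(Y-1)$, we obtain
$$
\kappa\partial_\kappa P=H,\qquad (s\partial_s+\kappa\partial_\kappa)Q=-H,\qquad (s\partial_s-\alpha)H=s(e_0H+e_1P+e_2Q). \tag{S.8}
$$
The $e_i$ are rational in $(s,\kappa)$, with poles only at $s=1$ and $s=\kappa$, so they are holomorphic on $\Omega$. Since $P+Q=-s\partial_s\Psi$, the polynomial hypothesis gives
$$
(P+Q)(s,\kappa_i)=s^\alpha g_i(s),\qquad i=1,2, \tag{S.9}
$$
with $g_i$ holomorphic on $\Omega$.

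**Step 2. Reflection between the two boundaries.** Let $\phi(s)=P(s,\kappa_2)$ and $\varrho=\kappa_1/\kappa_2<1$. Integrating the first two equations of (S.8) along their characteristics gives
$$
\begin{aligned}
P(s,\kappa)&=\phi(s)-\int_\kappa^{\kappa_2}H(s,k)\frac{dk}k,\\
Q(s,\kappa)&=Q\Big(\frac{s\kappa_1}\kappa,\kappa_1\Big)-\int_{\kappa_1}^\kappa H\Big(\frac{sk}\kappa,k\Big)\frac{dk}k .
\end{aligned} \tag{S.10}
$$
Together with (S.9), these imply
$$
\phi(s)-\phi(\varrho s)=s^\alpha\{g_2(s)-\varrho^\alpha g_1(\varrho s)\}+\int_{\kappa_1}^{\kappa_2}\Big\{H\Big(\frac{sk}{\kappa_2},k\Big)-H(\varrho s,k)\Big\}\frac{dk}k. \tag{S.11}
$$

**Step 3. Decay at $s=0$.** We claim that
$$
P,\ Q,\ H=O(|s|^\alpha). \tag{S.12}
$$
Suppose that $P,Q=O(|s|^\sigma)$, where $\sigma+1\notin\{0,\alpha\}$. Put $\sigma'=\min(\sigma+1,\alpha)$. The last equation of (S.8) is a linear ordinary differential equation for $s^{-\alpha}H$, with a bounded coefficient and a source of order $|s|^{\sigma-\alpha}$. Integration along rays gives $H=O(|s|^{\sigma'})$. The right side of (S.11) is therefore $O(|s|^{\sigma'})$.

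If $\sigma'<0$, summing (S.11) from a fixed annulus gives $\phi=O(|s|^{\sigma'})$. If $\sigma'>0$, summing toward zero gives
$$
\phi=\phi_0+O(|s|^{\sigma'}),\qquad \phi_0(s)=\lim_{j\to\infty}\phi(\varrho^js).
$$
Here $\phi_0$ is holomorphic, is bounded on sectors, and satisfies $\phi_0(\varrho s)=\phi_0(s)$. We show that $\phi_0=0$.

In this case, $P$ and $Q$ are bounded, by (S.9) and (S.10). Hence $H=O(|s|)$, because $\alpha>1$. Cauchy's estimates on sectors show that $s\partial_s$ preserves such bounds. Apply $D_2^j$ to the last equation of (S.8), and use $D_2P=H$ and $D_2Q=-H-s\partial_sQ$. Induction on $j$ gives $D_2^jQ=O(1)$ and $D_2^jH=O(|s|)$. Consequently,
$$
D_1^jP=(-s\partial_s)^j\phi_0+o(1)\qquad\text{for every }j\ge0.
$$
Fix an integer $J\ge\beta$. Since $\vartheta_X=(1-s)D_1$,
$$
\Big(\frac YX\Big)^\beta\prod_{j=0}^J(\vartheta_X-\beta+j)\Lambda=\prod_{j=0}^J(\vartheta_X+j)\Psi=\prod_{j=1}^J(j-s\partial_s)\phi_0+o(1). \tag{S.13}
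$$

The differential operator on the left replaces the first factor in (S.7) by
$$
(-\beta)_{J+1}\,{}_1F_1(J+1-\beta;c_1;TX(1-t)).
$$
For $A,C>0$, the function ${}_1F_1(A;C;-z)$ is bounded on $z\ge0$ and tends to zero at infinity. As $s\downarrow0$, both $X$ and $Y$ tend to $-\infty$, and $Y/X\to\kappa$. For each $t\in[0,1]$, at least one of the two factors therefore tends to zero. By dominated convergence, the left side of (S.13) tends to zero.

The function $\prod_{j=1}^J(j-s\partial_s)\phi_0$ is invariant under $s\mapsto\varrho s$, so it vanishes identically. Thus $\phi_0$ is a linear combination of $s,\dots,s^J$, and its invariance gives $\phi_0=0$.

In both cases, (S.9) and (S.10) now give $P,Q=O(|s|^{\sigma'})$. Start from a sufficiently negative irrational $\sigma$, as Step 1 permits. Finitely many repetitions prove (S.12).

**Step 4. Continuation across the negative axis.** Let tildes denote division by $s^\alpha$. By (S.8) and (S.12), $\partial_s\tilde H$ is bounded on sectors. Hence $\tilde H(s,\kappa)$ has a limit $H_0(\kappa)$ as $s\to0$, which is continuous in $\kappa$ and independent of the direction. On each nonreal ray,
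$$
\tilde H(s,\kappa)=H_0(\kappa)+\int_0^s(e_0\tilde H+e_1\tilde P+e_2\tilde Q)(s',\kappa)\,ds'. \tag{S.14}
$$

Sum (S.11) over the points $\varrho^js$, $j\ge0$, and insert the result into (S.9) and (S.10). This expresses each of $\tilde P(s,\kappa)$ and $\tilde Q(s,\kappa)$ as a function holomorphic on $\Omega$, plus an integral of values $\tilde H(\tau s,k)$ with $0<\tau\le1$ and $k\in[\kappa_1,\kappa_2]$. The integrating signed measures do not depend on $s$. Their total variations are uniformly bounded, because $\sum_j\varrho^{\alpha j}<\infty$.

Thus (S.14) has the form $\tilde H=f+\mathcal V\tilde H$. The function $f$ is continuous on $\Omega\times[\kappa_1,\kappa_2]$ and holomorphic in $s$. The linear operator $\mathcal V$ preserves this class. It acts along rays and satisfies
$$
|\mathcal Vg(s,\kappa)|\le C\int_0^{|s|}\sup_{0<\tau\le u,\ k}\big|g(\tau s/|s|,k)\big|\,du,
$$
with $C$ uniform on compact star-shaped subsets of $\Omega$.

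The norm of $\mathcal V^j$ on the segment from $0$ to $s$ is at most $(C|s|)^j/j!$. Therefore $\sum_j\mathcal V^jf$ is holomorphic on $\Omega$, and it is the only locally bounded solution on each ray. It follows that $\tilde H$, and hence $\tilde Q=\kappa\partial_\kappa\tilde\Psi$, extends holomorphically to $\Omega$.

Integrating from $\kappa_1$ gives the same conclusion for $\tilde\Psi$, and so for $m_\lambda$. Since $m_\lambda$ is already holomorphic off $(-\infty,0]$, it is entire in $s$ for every $\kappa\in[\kappa_1,\kappa_2]$.

**Step 5. Conclusion.** By Proposition 1, $m_\lambda$ is a nonnegative polynomial of bounded degree on $S_r$, for all $r<1/\theta$. Equivalence of norms on a finite-dimensional space, with (S.1), gives $m_\lambda(r,0)\le C\ell(r\theta)$. By (S.3),
$$
K((r,0),b)/\ell(r\theta)\to\infty\qquad\text{as } r\uparrow1/\theta,
$$
whenever $b_1>0$. Fatou's lemma gives $\lambda(b_1>0)=0$. $\square$

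### S4. Proof of Theorem 1

**Step 1. First variation.** The sets $J_1$ and $J_2$ are open intervals. Let $r_1(\theta)$ and $r_2(\theta)$ be the inverses of $L$ on $J_1$ and of $U$ on $J_2$. Consider pairs $h=(h_1,h_2)$, where $h_i$ is continuous and compactly supported in $J_i\times[0,1]$. For small $\varepsilon$, (2.2) defines an interval $I_\varepsilon$, because $U-L$ is bounded away from zero on these supports.

For $\theta\in(0,1)$, set
$$
G_h(\theta,b)=\sum_{i=1}^2w\{r_i(\theta)\}\int h_i\{r_i(\theta),\omega\}\,K\{r_i(\theta),\omega;b\}\,\nu(d\omega),
$$
omitting a term when $r_i(\theta)$ is undefined. The boundary conditions for $\theta\in I_\varepsilon$ are $R^2-\varepsilon h_1\le r_1(\theta)$ and $R^2+\varepsilon h_2\ge r_2(\theta)$. If an inverse is undefined, the corresponding condition is unaffected by the perturbation. Lemma 1 and the uniform continuity of $h_i$ and $wK$ on compact sets give
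$$
\Pr\nolimits_b(\theta\in I_\varepsilon)-\Pr\nolimits_b(\theta\in I)=(1-|b|)^\alpha\{\varepsilon G_h(\theta,b)+o(\varepsilon)\}, \tag{S.15}
$$
uniformly in $\theta$ and $b$. The uniformity extends up to $|b|=1$, since the perturbation is supported away from $R^2=1$.

Define the convex cone
$$
\mathcal C=\{h:G_h(|b|,b)\ge0\text{ whenever }0<|b|<1\},
$$
and put $\bar G_h(b)=\int_0^1G_h(\theta,b)\,d\theta$, a continuous function on $\mathcal B$. We claim that
$$
\text{some }h\in\mathcal C\text{ satisfies }\bar G_h<0\text{ on }\mathcal B. \tag{S.16}
$$

**Step 2. Separation.** Suppose that (S.16) fails. The Hahn–Banach theorem gives a probability measure $\pi$ on $\mathcal B$ such that $\int\bar G_h\,d\pi\ge0$ for all $h\in\mathcal C$.

Fix $\theta$, and fix a nonempty set $E\subset\{1,2\}$ of indices for which $r_i(\theta)$ is defined. We show that there is a finite measure $\lambda$ on $\mathcal B_\theta$ with
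$$
m_\pi=m_\lambda\quad\text{on }S_{r_i(\theta)},\quad i\in E. \tag{S.17}
$$
The restrictions of the mixtures $m_\lambda$ form a convex cone in $L^2(\nu)^E$. It is closed, since $K\ge1$ bounds the mass of $\lambda$ and $\mathcal B_\theta$ is compact. If (S.17) fails, a linear functional
$$
f\mapsto\sum_{i\in E}w\{r_i(\theta)\}\int g_i(\omega)f\{r_i(\theta),\omega\}\,\nu(d\omega)
$$
is nonnegative on this cone and negative at $m_\pi$.

Add a small positive constant to the $g_i$, and approximate them by continuous functions. We may then assume that the functional is strictly positive at $K(\cdot,b)$ for all $b\in\mathcal B_\theta$, and still negative at $m_\pi$. Both strict inequalities persist for nearby values of $\theta$.

Let $\psi\ge0$ be a nonzero continuous function supported in a small neighborhood of $\theta$. Take $h_1=\psi\{L(r)\}g_1(\omega)$ and $h_2=\psi\{U(r)\}g_2(\omega)$, with $g_i=0$ for $i\notin E$. Then $h\in\mathcal C$ and $\int\bar G_h\,d\pi<0$. This contradiction proves (S.17).

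**Step 3. The equations have no solution.** Apply (S.17) with $E=\{1\}$ and small $\theta$. By (S.4), the corresponding function $m_\lambda(z,r-z)$ is holomorphic for $|z|<(1-\theta)/\theta$. As $\theta$ ranges over $(0,\theta_0)$, the value $r_1(\theta)$ ranges over an open interval. Since $\theta_0$ can be arbitrarily small, Proposition 1 shows that $m_\pi$ is a polynomial on every $S_r$ with $r<1$.

Moreover, as $\theta\downarrow0$, we have $r_1(\theta)\to r_0$, and $K(a,b)\to1$ uniformly for $b\in\mathcal B_\theta$ and $|a|\le1$. The ratio of the maximum to the minimum of $m_\pi$ on $S_{r_1(\theta)}$ thus tends to one. Hence $m_\pi$ is a positive constant on $S_{r_0}$.

Now take $\theta=U(r_0)$ and $E=\{1,2\}$. By Assumption 2(ii), $r_2(\theta)=r_0<r_1(\theta)<1$. The resulting $m_\lambda$ is a polynomial on two distinct segments. By Proposition 2, $\lambda$ is a positive multiple of the point mass at $(0,\theta)$. However, (S.2) and $\beta>c_2$ give
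$$
K((0,r_0),(0,\theta))={}_2F_1(\alpha,\beta;c_2;r_0\theta)>(1-r_0\theta)^{-\alpha}=K((r_0,0),(0,\theta)).
$$
This contradicts constancy on $S_{r_0}$, and proves (S.16).

**Step 4. Exact preservation of coverage.** Take $h$ as in (S.16). Choose compact intervals $J_i'\subset J_i$ whose interiors contain the projections of $\operatorname{supp}h_i$ on the $r$-axis. Choose continuous functions $\psi_i\ge0$, compactly supported in $J_i$, that equal one on $J_i'$. Replace $h_i$ by $h_i+\eta\psi_i(r)$, with $\eta>0$ so small that $\bar G_h$ remains negative.

Let $\theta=|b|>0$. If $r_i(\theta)\in J_i'$ for some $i$, then $G_h(\theta,b)$ is now bounded below by a positive constant. By (S.15), coverage increases for all small $\varepsilon$, uniformly in such $b$.

Otherwise, each relevant $h_i$ is nonnegative within a fixed distance of $r_i(\theta)$. For small $\varepsilon$, the event $\{\theta\in I_\varepsilon\}$ then contains $\{\theta\in I\}$. Coverage at $\theta=0$ is unchanged, because $h_1$ is supported away from $(0,r_0]$.

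Finally, integrating (S.15) over $\theta$ shows that the expected length changes by $(1-|b|)^\alpha\{\varepsilon\bar G_h(b)+o(\varepsilon)\}$. Since $\max_{\mathcal B}\bar G_h<0$, the theorem follows. $\square$

### S5. Proof of Theorem 2

**Step 1. A least favorable prior.** We may restrict estimators to $[0,1]$. They form a weakly compact convex subset of $L^2(w\,dr\otimes\nu)$, on which each risk is convex and weakly lower semicontinuous. Hence both infima in (3.1) are attained.

Let $v$ be the left side of (3.1). It is positive, because the laws in Lemma 1 are mutually absolutely continuous. The minimax theorem gives finitely supported priors $\pi_k$ whose Bayes risks tend to $v$. Pass to a weak limit $\pi$ on $\mathcal B$.

Suppose that some $d(R^2)$ has maximum risk $v$. Change its value to one on $\{R^2>1-\epsilon\}$. The new risk is continuous, tends to zero as $|b|\to1$, and is at most $v+\Pr_b(R^2>1-\epsilon)$ for $|b|\in\Theta$. Integrate it against $\pi_k$, and let $k\to\infty$ and then $\epsilon\to0$. This gives $v\le v\,\pi(|b|<1)$, so $\pi(\mathcal B_1)=0$.

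Every risk function is bounded and continuous on $\mathcal B\setminus\mathcal B_1$. It follows that $\pi$ has Bayes risk $v$, and that $d$ is its Bayes rule.

Put $\pi'(db)=(1-|b|)^\alpha\pi(db)$ and $M_i(r)=\int|b|^i\ell(r|b|)\pi'(db)$. The posterior mean formula and (S.1) show that we may take $d=M_1/M_0$, and that
$$
d(r)\int K(a,b)\pi'(db)=\int|b|K(a,b)\pi'(db),\qquad a\in S_r,\quad r<1. \tag{S.18}
$$
Let $Z$ be the support, in $[0,1)$, of the law of $|b|$ under $\pi$. It has at least two points, since $v>0$. The risk $\mathcal R(\theta)$ of $d$ equals $v$ on $Z$. The next two steps show that $Z$ is finite.

**Step 2. The risk is not constant.** Write $\ell(z)=\sum_j\ell_jz^j$, and put
$$
W_j(g)=\int_0^1r^jg(r)w(r)\,dr,\qquad k_j=\frac{\ell_{j-1}}{\ell_j}=\frac{j(j+c-1)}{(j+\alpha-1)^2}.
$$
Then
$$
\mathcal R(\theta)-v=(1-\theta)^\alpha\sum_{j\ge0}\ell_j\eta_j\theta^j,
$$
where $\eta_0=W_0(d^2-v)$ and, for $j\ge2$,
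$$
\eta_j=W_j(d^2-v)-2k_jW_{j-1}(d)+k_jk_{j-1}W_{j-2}(1). \tag{S.19}
$$
Suppose that all $\eta_j$ vanish. The right side of (S.19) is bounded and holomorphic for $\operatorname{Re}j>2$, so it vanishes identically, by Carlson's theorem.

If $g$ is bounded and analytic near zero, then $W_j(g)$ continues meromorphically in $j$, with at most simple poles at $-c,-c-1,\dots$. Also, $W_j(1)$ is a constant multiple of $\Gamma(j+c)/\Gamma(j+\alpha)$. Thus $E_j(g)=W_j(g)/W_j(1)$ is holomorphic for $\operatorname{Re}j>-\alpha$. Dividing (S.19) by $W_j(1)$ gives
$$
E_j(d^2-v)-\frac{2j}{j+\alpha-1}E_{j-1}(d)+\frac{j(j-1)}{(j+\alpha-1)(j+\alpha-2)}=0 .
$$
If $\alpha\ne2$, only the last term has a pole at $j=2-\alpha$, which is impossible. If $\alpha=2$, letting $j\to0$ gives $\eta_0=1$, again a contradiction. Hence $\mathcal R$ is not constant. Since it is analytic, $Z$ has no accumulation point in $[0,1)$.

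**Step 3. The set $Z$ does not accumulate at one.** Suppose that it does. If $M_0(1-)=\infty$, then $d(1-)=1$, because the contribution to $M_0$ from $\{|b|\le1-\epsilon\}$ stays bounded. This would give $\mathcal R(1-)=0<v$. Hence $M_0(1-)<\infty$, and the limit $d_1=d(1-)$ exists and satisfies $(1-d_1)^2=v$.

We first write $\eta_j$ as a moment. Let
$$
k(u)=u^{\alpha-1}\{(\alpha-1)\gamma\log(1/u)-(\alpha+\gamma-1)\},
$$
so that $k_j=1+\int_0^1u^{j-1}k(u)\,du$. Define
$$
\mathcal Sg(r)=\frac{g(r)}r+\mathcal Tg(r),\qquad \mathcal Tg(r)=\frac1{rw(r)}\int_r^1k(r/t)g(t)w(t)\frac{dt}t .
$$
Fubini's theorem gives $W_j(\mathcal Sg)=k_jW_{j-1}(g)$ for large $j$, for each of $g=d$, $g=1$, and $g=\mathcal S1$. Thus, for large $j$,
$$
\eta_j=W_j(f),\qquad f=d^2-v-2\mathcal Sd+\mathcal S^21. \tag{S.20}
$$
We shall prove that $f$ has a constant strict sign near one.

The substitution $t=1-\tau(1-r)$ gives
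$$
\mathcal Tg(r)=(1-r)\int_0^1A(r,\tau)\,g\{1-\tau(1-r)\}\,\tau^{\gamma-1}d\tau, \tag{S.21}
$$
where $A$ is bounded and holomorphic in $r$ near one. On bounded holomorphic functions in the disc $|r-1|<\epsilon$, the operator $\mathcal S-\mathrm{Id}$ therefore has norm $O(\epsilon)$. Consider the equation
$$
2(1-d_1)e=e^2-2(\mathcal S-\mathrm{Id})e+(d_1^2-v-2\mathcal Sd_1+\mathcal S^21).
$$
The last term is $O(\epsilon)$ and vanishes at $r=1$. For small $\epsilon$, the contraction principle gives a holomorphic solution $e=O(\epsilon)$, real on the real axis, with $e(1)=0$. The function $d_*=d_1+e$ satisfies
$$
d_*^2-v-2\mathcal Sd_*+\mathcal S^21=0. \tag{S.22}
$$

Next, put $F=M_1-d_*M_0=(d-d_*)M_0$, so that $F(1-)=0$. Let $\bar r=1-\epsilon/3$, and expand all functions in powers of $(r-\bar r)/(1-\bar r)$. Since $\ell_i\sim C(\alpha+\gamma)_i/i!$, termwise comparison with $(1-z)^{-\alpha-\gamma}$ shows that the coefficients $u_j$ of $M_0$ satisfy
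$$
u_j\sim C\frac{(\alpha+\gamma)_j}{j!}\int\Big\{\frac{|b|(1-\bar r)}{1-|b|\bar r}\Big\}^j(1-|b|\bar r)^{-\alpha-\gamma}\,\pi'(db).
$$
The same formula holds for $M_1$, with an additional factor $|b|$.

The expression in braces increases to one as $|b|\uparrow1$. Since $Z$ accumulates at one, these integrals concentrate near $|b|=1$. Thus $u_{j+1}/u_j\to1$, and the coefficients of $M_1$ are asymptotic to $u_j$.

The coefficients of $d_*$ decay geometrically. By dominated convergence in the Cauchy product, those of $d_*M_0$ are $\{d_1+o(1)\}u_j$. Hence the coefficients of $F$ are asymptotic to $(1-d_1)u_j$, and are eventually positive.

All sufficiently high derivatives of $F$ are therefore positive on $(\bar r,1)$. By Rolle's theorem, $F'$ has finitely many zeros there, so $F$ is strictly monotone near one. Recall that $F(1-)=0$ and that $M_0$ is bounded above and below. It follows that $d-d_*$ has a constant strict sign near one, and that
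$$
\sup_{r\le t<1}|(d-d_*)(t)|\le C|(d-d_*)(r)|.
$$
Subtract (S.22) from the definition of $f$, and use (S.21). As $r\uparrow1$,
$$
f=(d+d_*-2/r)(d-d_*)-2\mathcal T(d-d_*)=-2\{1-d_1+o(1)\}(d-d_*).
$$
So $f$ has a constant strict sign near one.

By (S.20), $\eta_j$ has this sign for all large $j$. A sufficiently high derivative of $\sum_j\ell_j\eta_j\theta^j$ then has no zero in $(0,1)$. By Rolle's theorem, $\mathcal R-v$ has finitely many zeros, a contradiction. Hence $Z$ is finite.

**Step 4. The largest point of $Z$.** Let $\theta=\max Z\in(0,1)$. By analytic continuation, (S.18) holds at $a=(r,0)$ and $a=(0,r)$ for all $r<1/\theta$. At both points,
$$
\theta-d(r)=\frac{\int(\theta-|b|)K(a,b)\,\pi'(db)}{m_{\pi'}(a)} .
$$
Since $Z$ is finite and has at least two points, each numerator has a finite positive limit as $\Delta=1-r\theta\downarrow0$. Therefore $m_{\pi'}(r,0)\asymp m_{\pi'}(0,r)$.

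If $\pi'$ charges $\{b\in\mathcal B_\theta:b_1>0\}$, then (S.2), (S.3), and Fatou's lemma give
$$
m_{\pi'}(r,0)\gtrsim\Delta^{-\alpha-\beta},\qquad m_{\pi'}(0,r)\lesssim\Delta^{-\alpha-\gamma}.
$$
Otherwise, the mass of $\pi'$ on $\mathcal B_\theta$ is at $(0,\theta)$, and
$$
m_{\pi'}(r,0)\asymp\Delta^{-\alpha},\qquad m_{\pi'}(0,r)\asymp\Delta^{-\alpha-\gamma}.
$$
Both cases are impossible, because $0<\gamma<\beta$. This proves (3.1). $\square$
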